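# Beyond the identifiable null proportion: min-Storey estimators with two replicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Benjamini–Hochberg (BH) procedures gain power by estimating the proportion $\pi_0$ of true nulls. Gao and Roquain showed that min-Storey estimators reach the smallest limit compatible with false discovery rate (FDR) control. That limit, $\pi_0^*$, can be far above $\pi_0$. We ask whether it is imposed by the data, or only by their reduction to one $p$-value per hypothesis. Suppose that each hypothesis comes with two i.i.d. statistics, such as the $p$-values of the two halves of its sample. We introduce a replicated min-Storey (RMS) estimator that gives finite-sample FDR control, without capping, in an independent and in a conformal setting. We determine the optimal limit with two replicates and show that RMS attains it. This limit is the true $\pi_0$ whenever the statistics come from a family with identifiable mixtures, and the family need not be known. For Gaussian alternatives with a heavy-tailed effect density, RMS matches the best procedure that knows the Gaussian model, including the constant in the $(\log m)^{-1/2}$ rate.

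## 1 Introduction

### 1.1 Background

The BH procedure [2] at level $\alpha$ has an FDR of at most $\pi_0\alpha$, both for independent $p$-values and for conformal ones [1, 17]. Adaptive procedures recover the lost factor by running BH at level $\alpha/\hat\pi_0$ [3, 5, 22].

Gao and Roquain [11] determined how far this can go when the alternative is unrestricted. They minimize Storey's estimator over its tuning parameter (the MS estimator) or over intervals (the IMS estimator), and normalize the minimum to keep FDR control. For uniform nulls and a $p$-value density $f=\pi_0+\pi_1f_1$, with $\pi_1=1-\pi_0$, the optimal limit is the identifiable proportion
$$\pi_0^*=\inf f=\pi_0+\pi_1\inf f_1,$$
see also [12]. An estimator that concentrates below $\pi_0^*$ cannot control the FDR [11, Lemma B.1].

The gap between $\pi_0^*$ and $\pi_0$ can be large. Consider two-sided $z$-tests with $\pi_0=1/2$ and alternative mean $1$. Then $\pi_0^*=(1+e^{-1/2})/2\approx0.80$, so an optimal procedure runs BH at about $1.24\alpha$, whereas the oracle runs it at $2\alpha$.

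However, a $p$-value is usually computed from an i.i.d. sample. The two halves of that sample give two further $p$-values, which are i.i.d. whether or not the null is true. This leads to our question: *what is the min-Storey estimator when each hypothesis is seen twice, and where does it stop?*

### 1.2 Adaptation with two replicates

Storey-type estimators average a function of the $p$-value whose mean is $1$ under the null and nonnegative under every alternative. Such a function must itself be nonnegative, which is why these estimators stop at $\pi_0^*$. If $X$ and $X'$ are i.i.d., then
$$\mathbb E[\phi(X)\phi(X')]=(\mathbb E\,\phi(X))^2\ge0$$
for every bounded $\phi$, of any sign. One can therefore look for a signed $\phi$ that cancels the alternatives, with no risk of downward bias.

**Contribution 1: Replicated min-Storey (RMS) procedure.** The RMS estimator is a penalized minimum over signed combinations of bivariate Storey counts. It is plugged into BH applied to the *original* $p$-values, so no data are lost to the split. The estimator is not monotone and it depends on the rejected hypotheses, so neither part of [11, Theorem 3.1] applies. We prove finite-sample FDR control by slightly randomizing the penalty (Theorem 3.1). All constants are explicit.

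### 1.3 Optimality with two replicates

**Contribution 2: The new limit.** We characterize the proportion $\pi_0^{**}$ that two replicates identify. No FDR-controlling procedure based on them can have an FDR above $\alpha\pi_0/\pi_0^{**}$, and RMS converges to $\pi_0^{**}$ (Theorem 4.3). Moreover, $\pi_0^{**}=\pi_0$ unless the null law is a signed mixture of the alternative laws (Theorem 4.4). When the alternatives share one law, as in the two-group model of [11], RMS is within $O(\sqrt{\log m/m})$ of $\pi_0$, with no regularity assumption.

**Contribution 3: No cost for ignoring the Gaussian model.** Suppose that the replicates are $N(\mu_i,1)$ and that the nonzero means have a heavy-tailed density $q$. Among estimators that control the FDR in this Gaussian model, the smallest possible bias is
$$(1+o(1))\,\pi_1\,q(0)\,\pi\sqrt{2/\log m}.$$
RMS has this bias, although it remains valid under arbitrary alternatives (Theorem 4.6).

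### 1.4 Comparison with previous work

The closest precedent is Lai [16], who used sample splitting and moments to identify $\pi_0$ when all alternatives share one law. The idea of splitting for identifiability is his. His treatment of heterogeneous alternatives is approximate and, to our knowledge, comes with no FDR guarantee. Vandermeulen and Scott [25] study finite nonparametric mixtures with grouped observations. In their results, two observations per group determine the mixture under joint irreducibility, a purity-type condition, and four do so under linear independence. We only need the weight of one known component, and we allow infinite mixtures. Kline and Walters [15] bound a null proportion from binomial replicates by linear programming.

When the Gaussian model is known, the Fourier estimators of [7, 14] go below $\pi_0^*$, and [8] gives related one-sided results with logarithmic rates. These works do not provide finite-sample FDR control. Our Gaussian test function is of their type. The sharp constant in Theorem 4.6 appears to be new even for a known model.

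Taking the largest null proportion compatible with a confidence set is a classical device [6, 9, 12, 20]. The closed form (5) below is a regularized Christoffel function [21]. Our FDR proof borrows a harmonic bound from [4, 23], and the use of noise to mask one observation from differential privacy [10]. Finally, [13] recently improved the MS procedure uniformly. That improvement sees only the $p$-values, so it remains subject to the limit $\pi_0^*$.

## 2 Preliminaries

### 2.1 Settings

We observe $m\ge2$ independent *units* $(X_i,X_i',V_i)$, $i\in[m]$. The replicates $X_i,X_i'$ are i.i.d. with law $P_i$ on $[0,1]$. The real variable $V_i$ is used for testing, and its dependence on $(X_i,X_i')$ is arbitrary. We have $P_i=P_0$ for $i$ in the set $\mathcal H_0$ of true nulls, and the other $P_i$ are unrestricted. Let $\pi_0=|\mathcal H_0|/m$.

- *Independent multiple testing.* The law $P_0$ is known, and $p_i=V_i$ is a $p$-value that is super-uniform for $i\in\mathcal H_0$. Typically, $p_i$ is computed from a full sample and $X_i,X_i'$ are the $p$-values of its halves. We set $n=\infty$.
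- *Conformal novelty detection.* The law $P_0$ is unknown, and there are $n$ further independent calibration units, indexed by $m+1,\dots,m+n$. The calibration units and the null test units are identically distributed. The $V_j$ are scores with almost surely no ties, and
$$p_i=\frac{1+\sum_{j=1}^n\mathbf 1\{V_{m+j}\ge V_i\}}{n+1}.$$

### 2.2 Adaptive BH procedures and FDR

BH at level $\gamma>0$ rejects the $\hat k$ hypotheses with $p_i\le\gamma\hat k/m$, where $\hat k=\max\{k\le m:p_{(k)}\le\gamma k/m\}$ and $p_{(0)}=0$. We write $\mathrm{ABH}_\alpha(\hat\pi_0)$ for BH at level $\alpha/\hat\pi_0$, which rejects everything if $\hat\pi_0=0$. For a rejection set $\mathcal R$,
$$\mathrm{FDR}(\mathcal R)=\mathbb E\,\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|\vee1},\qquad \mathrm{Pow}(\mathcal R)=\mathbb E\,\frac{|\mathcal R\setminus\mathcal H_0|}{m}.$$

### 2.3 Bivariate Storey counts

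Let $\Phi$ be the standard normal CDF. Let $W$ be the probability measure on $[0,1]$ that puts mass $1/2$ at $0$ and spreads the rest as the law of $\Phi(\xi)$, with $\xi$ standard Cauchy. The Cauchy choice matters only in Theorem 4.6. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(W)$ or $L^2(W\otimes W)$.

For a law $P$, put $\bar P(\lambda)=P([\lambda,1])$. Let $u=\bar P_0$ and $S_0=u\otimes u$. With $e_x(\lambda)=\mathbf 1\{x\ge\lambda\}$, define
$$\hat S=\frac1{2m}\sum_{i=1}^m\big(e_{X_i}\otimes e_{X_i'}+e_{X_i'}\otimes e_{X_i}\big),\qquad S=\mathbb E\hat S=\frac1m\sum_{i=1}^m\bar P_i\otimes\bar P_i .$$
Set $\hat S_0=\hat u\otimes\hat u$. Here $\hat u=u$ in the independent setting, and $\hat u=(2n)^{-1}\sum_{j>m}(e_{X_j}+e_{X_j'})$ in the conformal setting.

The admissible weights form the cone
$$\mathcal C=\{a\in L^2(W\otimes W):\ \langle a,\bar P\otimes\bar P\rangle\ge0\text{ for every law }P\text{ on }[0,1]\}.$$
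It contains the set of squares $\mathcal C_{\rm sq}=\{g\otimes g:g\in L^2(W)\}$. By construction,
$$\pi_0\langle a,S_0\rangle\le\langle a,S\rangle\qquad\text{for all }a\in\mathcal C.\tag{1}$$

## 3 A new procedure with FDR control

Fix a nonempty set $\mathcal A\subset\mathcal C$. For $\rho\ge0$, call $x\in[0,1]$ *feasible at radius $\rho$* if
$$x\langle a,\hat S_0\rangle\le\langle a,\hat S\rangle+\rho\|a\|\qquad\text{for all }a\in\mathcal A.$$
Let $\hat\pi(\rho)$ be the largest of $m^{-1/2}$ and the feasible values. It is nondecreasing in $\rho$. Whenever some value is feasible, $\hat\pi(\rho)$ equals
$$\inf_{a\in\mathcal A:\ \langle a,\hat S_0\rangle>0}\ \frac{\langle a,\hat S\rangle+\rho\|a\|}{\langle a,\hat S_0\rangle},\tag{2}$$
clipped to $[m^{-1/2},1]$. This is a minimum of Storey-type ratios, with a penalty in place of the usual "$+1$". Define
$$\frac1N=\frac1m+\frac4n,\qquad r=\sqrt{\frac{1+\log m}{N}},\qquad C=(1+r)(1+2r).\tag{3}$$

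**Definition 1.** Let $U$ be uniform on $[0,1]$ and independent of the data. The RMS procedure of level $\alpha$ is $\mathrm{RMS}_\alpha=\mathrm{ABH}_\alpha(\hat\pi_0^{\rm RMS})$, where
$$\hat\pi_0^{\rm RMS}=C\,\hat\pi(\rho),\qquad\rho=(1+U)\,r+2/N.\tag{4}$$

For $\mathcal A=\mathcal C_{\rm sq}$ the minimum is explicit. View $\hat S$ as an integral operator on $L^2(W)$. If $\hat S+\rho\,\mathrm{Id}$ is positive definite, the Cauchy–Schwarz inequality shows that (2) equals
$$\frac{1}{\langle\hat u,(\hat S+\rho\,\mathrm{Id})^{-1}\hat u\rangle}.\tag{5}$$
Positive definiteness holds with probability at least $1-1/m$ by Lemma C.2. Since $\hat S$ has rank at most $2m$, computing (5) amounts to solving a finite linear system.

**Theorem 3.1.** *In both settings, $\mathrm{FDR}(\mathrm{RMS}_\alpha)\le\alpha$ for all $m$, $n$, $\alpha\in(0,1)$ and $\mathcal A\subset\mathcal C$.*

The proof is in Appendix A. Changing one unit acts like changing $\rho$ by at most $1/N$. Such a change may greatly alter the number of rejections, but only for few values of $\rho$, and the variable $U$ averages over them.

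**Remark 3.1** (Super-uniform replicates). In the independent setting, suppose that the null $P_i$ are only super-uniform. Take $u(\lambda)=1-\lambda$, and let $\mathcal A$ consist of the $g\otimes g$ with $g\ge0$ on $(0,1]$ and $\langle g,u\rangle\ge0$. The value $g(0)$ may be negative. Then $\langle g,\bar P_i\rangle\ge\langle g,u\rangle\geq 0$ for null $i$, so (1) holds on $\mathcal A$. Theorem 3.1 follows with the same proof.

## 4 Optimality with convergence rates

### 4.1 Models

We now draw $P_1,\dots,P_m$ i.i.d. from $G=\pi_0\delta_{P_0}+\pi_1Q$. Here $\pi_0\in(0,1]$, and $Q$ is a Borel probability measure on the laws on $[0,1]$ with $Q(\{P_0\})=0$. Given the $P_i$, one of the settings of Section 2.1 holds with $\mathcal H_0=\{i:P_i=P_0\}$. The parameter is $\theta=(\pi_0,Q)$, and the two-group model is the case $Q=\delta_{P_1}$.

The pairs $(X_i,X_i')$ are i.i.d. with *pair law* $\int P\otimes P\,dG(P)$, and now $S=\mathbb E\hat S=\int\bar P\otimes\bar P\,dG(P)$. Theorem 3.1 still applies, by conditioning. Limits are taken with $\theta$ fixed, $m\to\infty$ and $n/\log m\to\infty$, so that $r\to0$. We assume $r\le1$ throughout this section.

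Our upper bounds allow any $V_i$. Our lower bounds concern *pair-based* procedures, whose rejection set is a function of the pairs (calibration included) and of independent randomness. RMS is pair-based when $V_i$ is a fixed function of $(X_i,X_i')$.

### 4.2 The proportion identified by two replicates

Define
$$\pi_0^{**}=\max\{\pi_0':\ \theta'=(\pi_0',Q')\text{ has the same pair law as }\theta\}.$$
The pair law dominates $\pi_0^{**}\,P_0\otimes P_0$. Hence $\pi_0\le\pi_0^{**}\le\pi_0^*$ for any $p$-value that is computed from the pair and is uniform under the null.

**Lemma 4.1.** *The maximum is attained, and $\pi_0^{**}=\inf\{\langle a,S\rangle:a\in\mathcal C,\ \langle a,S_0\rangle=1\}$.*

**Proposition 4.2.** *With probability at least $1-1/m$, for every value of $U$,*
$$\pi_0^{**}\le\hat\pi_0^{\rm RMS}\le\inf\big\{\langle a,S\rangle+10\,r\|a\|:\ a\in\mathcal A,\ \langle a,S_0\rangle=1\big\}.\tag{6}$$

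These are proved in Sections B.1 and B.2. They yield the following result, proved in Section B.3.

**Theorem 4.3** (Optimality of RMS). *In both settings, the following holds for every $\theta$.*

*(i) If a pair-based procedure $\mathcal R$ has FDR at most $\alpha$ at every parameter with the same pair law as $\theta$, then*
$$\mathrm{FDR}_\theta(\mathcal R)\le\alpha\pi_0/\pi_0^{**}.$$
*In particular, suppose that $\mathrm{ABH}_\alpha(\tilde\pi_0)$ is such a procedure for all levels and sample sizes, and that $\tilde\pi_0$ tends in probability to a constant $\bar\pi_0$. Then $\bar\pi_0\ge\pi_0^{**}$.*

*(ii) Let $\mathcal A=\mathcal C$. There is a deterministic $\eta\to0$ such that $\pi_0^{**}\le\hat\pi_0^{\rm RMS}\le\pi_0^{**}+\eta$ with probability at least $1-1/m$. Consequently, with $\alpha'=\alpha\pi_0^{**}/(\pi_0^{**}+\eta)$,*
$$\sup_{\alpha\in(0,1)}\big\{\mathrm{Pow}_\theta(\mathrm{ABH}_{\alpha'}(\pi_0^{**}))-\mathrm{Pow}_\theta(\mathrm{RMS}_\alpha)\big\}\le1/m.$$

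The first claim of (i) concerns a single level, and it requires neither a plug-in form nor concentration.

### 4.3 Reaching the true null proportion

With the conventions $\inf\emptyset=\infty$ and $1/\infty=0$, let
$$J(Q)=\inf\Big\{\int h^2\,dQ:\ h\in L^2(Q),\ P_0=\int h(P)\,P\,dQ(P)\Big\}.$$

**Theorem 4.4.** *We have*
$$\inf\{\langle a,S\rangle:a\in\mathcal C_{\rm sq},\ \langle a,S_0\rangle=1\}=\pi_0+\frac{\pi_1}{J(Q)}.$$
*In particular, $\pi_0^{**}=\pi_0$ if $J(Q)=\infty$.*

A family $(P_\mu)$ has *identifiable mixtures* [24] if the only finite signed measure $\nu$ with $\int P_\mu\,d\nu(\mu)=0$ is $\nu=0$.

**Corollary 4.5** (Oracle power). *Let $\mathcal C_{\rm sq}\subset\mathcal A\subset\mathcal C$. The conclusions of Theorem 4.3(ii) hold with $\pi_0^{**}=\pi_0$ in each of the following cases.*

*(i) The null law and the alternative laws belong to a family with identifiable mixtures.*

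*(ii) $Q=\delta_{P_1}$ for an arbitrary $P_1\ne P_0$. In this case one can take $\eta=20\,r/\|\bar P_1-\bar P_0\|^2$.*

Both results are proved in Section B.4. We also check there that (i) covers the noncentral Student family, and every location family whose characteristic function is nonzero on a dense set. The statistics may be mapped to $[0,1]$ by any strictly monotone function. The procedure uses no knowledge of the family.

For comparison, the bounds in [11] have order $\sqrt{\log m}\,m^{-1/4}$ in the independent case and $\sqrt{\log m}\,(n\wedge m)^{-1/8}$ in the conformal case. They assume a Lipschitz density and measure the excess over $\pi_0^*$. With replicates, case (ii) gives an excess over $\pi_0$ itself of order $\sqrt{\log m}\,(n\wedge m)^{-1/2}$.

**Remark 4.1.** Some condition on $Q$ is needed. Let $P_0$ be uniform, and let $Q$ give equal weight to the two densities $1\pm(2x-1)/2$. The pair law is unchanged if $Q$ is replaced by weight $3/4$ on $P_0$ and weight $1/8$ on each of $1\pm(2x-1)$. Thus $\pi_0^{**}\ge\pi_0+3\pi_1/4$.

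### 4.4 Sharp optimality for Gaussian alternatives

In the independent setting, consider the *Gaussian model*
$$\mu_i\sim\pi_0\delta_0+\pi_1Q,\qquad Z_i,Z_i'\mid\mu_i\ \overset{\rm iid}\sim N(\mu_i,1),\qquad(X_i,X_i')=(\Phi(Z_i),\Phi(Z_i')).$$
Here $Q$ is identified with a law on $\mathbb R\setminus\{0\}$. We test with the full-sample $p$-values $p_i=2\Phi(-|Z_i+Z_i'|/\sqrt2)$. Their density is smallest at $1$, which gives $\pi_0^*=\pi_0+\pi_1\int e^{-\mu^2}dQ(\mu)$. The MS and IMS estimators are therefore inconsistent for $\pi_0$ as soon as $\pi_1>0$.

**Theorem 4.6.** *Let $\pi_0\in(0,1)$. Assume that $Q$ has a bounded density $q$ that is continuous at $0$, and that $q(\mu)\ge c(1+\mu^2)^{-k}$ for some $c>0$ and some integer $k\ge1$. Fix $\alpha\in(0,\pi_0)$ and put*
$$\delta_m=\pi_1\,q(0)\,\pi\sqrt{2/\log m}.$$

*(i) If $\mathcal C_{\rm sq}\subset\mathcal A\subset\mathcal C$, then*
$$\mathbb E_\theta\hat\pi_0^{\rm RMS}=\pi_0+(1+o(1))\delta_m,\qquad\mathrm{FDR}_\theta(\mathrm{RMS}_\alpha)=\alpha-(1+o(1))\,\alpha\delta_m/\pi_0 .$$

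*(ii) Let $\mathcal R_m$ be pair-based procedures with FDR at most $\alpha$ at all parameters of the Gaussian model. Then*
$$\mathrm{FDR}_\theta(\mathcal R_m)\le\alpha-(1-o(1))\,\alpha\delta_m/\pi_0 .$$

*(iii) If moreover $\mathcal R_m=\mathrm{ABH}_\alpha(\tilde\pi_0)$ and $\alpha\le\pi_0/2$, then $\mathbb E_\theta\tilde\pi_0\ge\pi_0+(1-o(1))\delta_m$.*

The proof is in Section B.5. The competitors in (ii) and (iii) may use the Gaussian model, and may even be tuned to $\theta$.

The constants agree for the following reason. With a known model, one would deconvolve a Fejér kernel with frequencies up to $2T$. The average of the two replicates has variance $1/2$, so this amplifies the noise by about $e^{T^2}$. The Fejér kernel is the square of a kernel with frequencies up to $T$. Deconvolving each factor from one replicate amplifies the noise by $e^{T^2/2}\cdot e^{T^2/2}$, which is the same amount.

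| Alternatives | $\mathcal A$ | Limit of RMS | Excess over the limit |
|---|---|---|---|
| Arbitrary | $\mathcal C$ | $\pi_0^{**}$ (optimal) | $o(1)$ |
| Family with identifiable mixtures | $\mathcal C_{\rm sq}$ | $\pi_0$ | $o(1)$ |
| One arbitrary law | $\mathcal C_{\rm sq}$ | $\pi_0$ | $O(\sqrt{\log m/(n\wedge m)})$ |
| Gaussian, as in Theorem 4.6 | $\mathcal C_{\rm sq}$ | $\pi_0$ | $(1+o(1))\delta_m$ in mean (optimal) |

*Table 1: Summary of Section 4.*

## 5 Discussion

The limit $\pi_0^*$ comes from keeping one statistic per hypothesis. With a second, identically distributed statistic, the min-Storey principle reaches the true null proportion in standard families. It does so without knowing the family and with finite-sample FDR control.

The results have several limitations. The two replicates must have the same law: if their laws could differ, every joint law would be a mixture of alternatives, and signed weights would be invalid. The finite-sample constants come from a worst-case concentration bound ($r\approx0.03$ for $m=10^4$). We report no simulations and do not claim an advantage over IMS at moderate $m$. We also know no efficient algorithm for the full cone $\mathcal C$, although the explicit estimator (5) suffices for Corollary 4.5 and Theorem 4.6.

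It would be useful to calibrate the penalty more tightly, and to know whether the auxiliary variable $U$ can be removed.

## A Proof of Theorem 3.1

Fix $i\in\mathcal H_0$ and let $\Delta=1/N$.

**Conditioning.** We construct a $\sigma$-field $\mathcal W_i$ given which $p_i$ is super-uniform. We also construct a $p$-value family $\tilde{\mathbf p}$ and a version $\hat\pi^{(i)}(\cdot)$ of $\hat\pi(\cdot)$, both $\mathcal W_i$-measurable.

In the independent setting, $\mathcal W_i$ is generated by the other units. The family $\tilde{\mathbf p}$ has $0$ in place of $p_i$, and $\hat\pi^{(i)}$ is computed with $(0,0)$ in place of $(X_i,X_i')$.

In the conformal setting, list unit $i$ and the calibration units by decreasing score. Let $\mathcal W_i$ be generated by this unlabelled list and by the other test units. The position of unit $i$ in the list is $(n+1)p_i$. By exchangeability, it is uniform on $[n+1]$ given $\mathcal W_i$. Compute $\hat\pi^{(i)}$ after exchanging unit $i$ with the first unit of the list. Set $\tilde p_i=0$. For $j\ne i$, let $\tilde p_j$ be the fraction of listed scores that are at least $V_j$.

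In both settings, $\tilde p_j\le p_j$ for all $j$, with equality if $p_j>p_i$. Let $k_i(\gamma)\in[1,m]$ be the number of rejections of BH at level $\gamma$ applied to $\tilde{\mathbf p}$. It is nondecreasing in $\gamma$. By Lemma C.1, if BH at level $\gamma$ applied to $\mathbf p$ rejects $i$, then it makes exactly $k_i(\gamma)$ rejections.

**Stability.** The modification changes $\hat S$ by at most $1/m$ and $\hat S_0$ by at most $2/n$, pointwise and hence in norm. So a value that is feasible for one data set at radius $s$ is feasible for the other at radius $s+\Delta$. Therefore
$$\hat\pi^{(i)}(s-\Delta)\le\hat\pi(s)\le\hat\pi^{(i)}(s+\Delta),\tag{7}$$
where the first inequality requires $s\ge\Delta$.

Put $\gamma_i(s)=\alpha/(C\hat\pi^{(i)}(s))$ and $K_i(s)=k_i(\gamma_i(s))$. Both are nonincreasing in $s$. Let
$$\Gamma_i=\gamma_i(r+\Delta),\qquad K^-=K_i(\rho+\Delta),\qquad K^+=K_i(\rho-\Delta).$$
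By (7), the level used by RMS lies between $\gamma_i(\rho+\Delta)$ and $\gamma_i(\rho-\Delta)\le\Gamma_i$. Hence, if $i$ is rejected, then $K^-\le\hat k\le K^+$ and $mp_i/\Gamma_i\le\hat k$. This gives
$$\frac{\mathbf 1\{i\in\mathrm{RMS}_\alpha\}}{\hat k\vee1}\le\frac{\mathbf 1\{mp_i/\Gamma_i\le K^+\}}{K^-\vee(mp_i/\Gamma_i)}.$$
Given $(\mathcal W_i,U)$, the right-hand side is a nonincreasing function of the super-uniform variable $p_i$. Its conditional mean is therefore at most
$$\frac{\Gamma_i}m\int_0^{K^+}\frac{dy}{K^-\vee y}=\frac{\Gamma_i}m\Big(1+\log\frac{K^+}{K^-}\Big).$$

**Averaging over $U$.** The radius $\rho$ is uniform on $[\rho_0,\rho_0+r]$, where $\rho_0=r+2\Delta$, and $\Gamma_i$ does not depend on it. Since $0\le\log K_i\le\log m$,
$$\mathbb E\Big[\log\frac{K^+}{K^-}\,\Big|\,\mathcal W_i\Big]=\frac1r\Big(\int_{\rho_0-\Delta}^{\rho_0+\Delta}\log K_i(s)\,ds-\int_{\rho_0+r-\Delta}^{\rho_0+r+\Delta}\log K_i(s)\,ds\Big)\le\frac{2\Delta\log m}r\le2r.$$
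By (7), $\Gamma_i\le\alpha/(C\hat\pi(r))$. Summing over $i\in\mathcal H_0$ yields
$$\mathrm{FDR}(\mathrm{RMS}_\alpha)\le\frac{\alpha(1+2r)}C\,\mathbb E\Big[\frac{\pi_0}{\hat\pi(r)}\Big].$$

On the event $\{D\le r\}$ of Lemma C.2, inequality (1) shows that $\pi_0$ is feasible at radius $r$, so $\hat\pi(r)\ge\pi_0$. The complement has probability at most $1/m$, and there $\hat\pi(r)\ge m^{-1/2}$. The expectation is thus at most $1+m^{-1/2}\le1+r$. The definition of $C$ concludes the proof. ∎

## B Proofs for Section 4

We use the following fact. A finite signed measure on $[0,1]$ or $[0,1]^2$ is determined by the class of its survival function in $L^2(W)$ or $L^2(W\otimes W)$. This holds because that function is left-continuous, and $W$ has full support and an atom at $0$.

### B.1 Proof of Lemma 4.1

Let $\mathcal K$ be the convex cone of all functions $\int\bar P\otimes\bar P\,d\nu(P)$, with $\nu$ a finite nonnegative measure. We first show that $\mathcal K$ is closed.

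The set of laws on $[0,1]$ is weakly compact. The map $P\mapsto\bar P$ is continuous into $L^2(W)$ by dominated convergence, since $\bar P(0)=1$ and $W$ has no atom in $(0,1]$. The total mass of $\nu$ is the value of the function at $(0,0)$, which is a continuous functional. Hence, along any convergent sequence in $\mathcal K$, the measures $\nu$ have bounded mass. A subsequence converges weakly, and its limit represents the limit function.

By definition, $\mathcal C$ is the dual cone of $\mathcal K$. The separation theorem then shows that $\mathcal K$ is the dual cone of $\mathcal C$.

Let $x\ge0$. A parameter with the same pair law as $\theta$ and with $\pi_0'\ge x$ exists if and only if $S-xS_0\in\mathcal K$. This is equivalent to $x\langle a,S_0\rangle\le\langle a,S\rangle$ for all $a\in\mathcal C$. Both inner products are nonnegative, so the condition holds exactly when $x$ is at most the stated infimum. ∎

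### B.2 Proof of Proposition 4.2

Work on the event $\{D\le r\}$ of Lemma C.2. By Lemma 4.1, $\pi_0^{**}$ is feasible at every radius at least $r$. This gives the lower bound.

Let $a\in\mathcal A$ with $\langle a,S_0\rangle=1$. Then $\|a\|\ge1$, because $\|S_0\|\le1$. Since $1/N\le r^2\le r$, we have $\rho\le4r$. Every feasible $x$ therefore satisfies
$$x=x\langle a,S_0\rangle\le\langle a,S\rangle+(\rho+D)\|a\|\le\langle a,S\rangle+5r\|a\|.$$
The floor $m^{-1/2}\le r$ satisfies the same bound. Finally, $C\le1+5r$ and $\hat\pi(\rho)\le1$, so $C\hat\pi(\rho)\le\hat\pi(\rho)+5r\|a\|$. ∎

### B.3 Proof of Theorem 4.3

For (i), apply Lemma C.3 with a parameter $\theta'$ attaining $\pi_0^{**}$, for which $\chi^2=0$. For the second claim we argue as in [11, Lemma B.1]. Suppose that $\bar\pi_0<\alpha<\pi_0^{**}$. The procedure then rejects everything with probability tending to one. Its FDR tends to $\pi_0>\alpha\pi_0/\pi_0^{**}$, a contradiction.

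For (ii), let $\pi_0^{**}+\eta$ be the right-hand side of (6). Inserting a fixed near-minimizer from Lemma 4.1 shows that $\eta\to0$. On the event of Proposition 4.2, we have $\alpha/\hat\pi_0^{\rm RMS}\ge\alpha'/\pi_0^{**}$ for all $\alpha$. The power bound follows because BH rejection sets increase with the level. ∎

### B.4 Proofs of Theorem 4.4 and Corollary 4.5

Define $L:L^2(W)\to L^2(Q)$ by $Lg(P)=\langle g,\bar P\rangle$. The infimum in Theorem 4.4 equals $\pi_0+\pi_1\sigma$, where
$$\sigma=\inf\{\|Lg\|_{L^2(Q)}^2:\langle g,u\rangle=1\}.$$

Suppose that $P_0=\int h(P)\,P\,dQ(P)$ and $\langle g,u\rangle=1$. Then $1=\int h\,Lg\,dQ$, and the Cauchy–Schwarz inequality gives $\sigma\ge1/J(Q)$.

Conversely, suppose that $\sigma>0$. Then $\langle g,u\rangle^2\le\|Lg\|_{L^2(Q)}^2/\sigma$ for all $g$. So $Lg\mapsto\langle g,u\rangle$ is a well-defined linear functional of norm at most $\sigma^{-1/2}$ on the range of $L$. By the Riesz theorem, there is $h$ with $\int h^2dQ\le1/\sigma$ and $\langle g,u\rangle=\int h\,Lg\,dQ$ for all $g$. Hence $u=\int h(P)\,\bar P\,dQ(P)$ in $L^2(W)$, that is, $P_0=\int h(P)\,P\,dQ(P)$. Thus $J(Q)\le1/\sigma$.

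This proves $\sigma=1/J(Q)$. The last claim of the theorem follows from Lemma 4.1.

In case (i) of the corollary, a representation of $P_0$ would give a nonzero signed measure $\delta_{P_0}-hQ$ whose mixture is zero. So $J(Q)=\infty$, and we conclude from (6) as in Section B.3.

In case (ii), let $v=u-t\bar P_1$ be the component of $u$ orthogonal to $\bar P_1$. The function $u-\bar P_1=v-(1-t)\bar P_1$ vanishes at $0$, and $\|v\|^2=(1-t)^2/2+\|v\mathbf 1_{(0,1]}\|^2$. Therefore
$$0<\|u-\bar P_1\|\le\|v\mathbf 1_{(0,1]}\|+|1-t|/\sqrt2\le\sqrt2\,\|v\|.$$
Take $g=v/\|v\|^2$ and $a=g\otimes g$ in (6). Then $\langle a,S_0\rangle=1$, $\langle a,S\rangle=\pi_0$ and $\|a\|=\|v\|^{-2}\le2/\|u-\bar P_1\|^2$. ∎

**The examples.** In a location family, a zero mixture forces the Fourier transform of $\nu$ to vanish wherever the characteristic function does not. If that set is dense, then $\nu=0$ by continuity.

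For the Student family with $d$ degrees of freedom and noncentrality $\mu$, the likelihood ratio to the central law at $t$ is $e^{-\mu^2/2}\,\mathbb Ee^{\mu sR}$. Here $s=t/\sqrt{d+t^2}$, and $R$ has the chi distribution with $d+1$ degrees of freedom. The mixture of these ratios can be expanded in powers of $s\in(-1,1)$, with domination by $\mathbb Ee^{s^2R^2/2}<\infty$. If the mixture is zero, all moments of $e^{-\mu^2/2}d\nu(\mu)$ vanish. This measure has an entire Fourier transform, so $\nu=0$.

### B.5 Proof of Theorem 4.6

Write $\mathcal Fb(\xi)=\int b(s)e^{\mathrm i\xi s}ds$ and fix $\varepsilon\in(0,1/2)$. Choose an even $C^\infty$ probability density $\beta$, supported in $[-1,1]$, with $\int\beta^2\le(1+\varepsilon)/2$. Then $B=\mathcal F\beta$ is a real Schwartz function with
$$|B|\le B(0)=1,\qquad\int B^2\le(1+\varepsilon)\pi.$$
Implied constants below may depend on $\varepsilon$, $\theta$ and $\alpha$.

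**Step 1: upper bound on the estimator.** Let $T^2=(1-\varepsilon)(\log m)/2$ and
$$\phi(z)=\int\beta(s)\,e^{T^2s^2/2}\,e^{\mathrm iTsz}\,ds.$$
This is a real Schwartz function, and $\mathbb E\phi(Z)=B(T\mu)$ for $Z\sim N(\mu,1)$.

Define $g(0)=0$ and $g(\Phi(z))=2\pi(1+z^2)\phi'(z)$. By the choice of $W$, we have $\langle g,e_{\Phi(z)}\rangle=\phi(z)$. Hence $a=g\otimes g$ satisfies $\langle a,S_0\rangle=1$. By dominated convergence,
$$\langle a,S\rangle-\pi_0=\frac{\pi_1}T\int B(y)^2q(y/T)\,dy\le(1+\varepsilon+o(1))\,\frac{\pi_1q(0)\,\pi}T.$$

Next, $\phi'(z)=\mathcal F\beta_T(Tz)$ with $\beta_T(s)=\mathrm iTs\beta(s)e^{T^2s^2/2}$. Both $\beta_T$ and $\beta_T'$ are supported in $[-1,1]$ and are $O(T^3e^{T^2/2})$ there. By Plancherel's identity,
$$\|a\|=\|g\|^2=2\pi\int(1+z^2)\phi'(z)^2dz=O(T^6e^{T^2}).$$
Thus $r\|a\|=O(m^{-\varepsilon/2}(\log m)^{7/2})=o(\delta_m)$. Since $\varepsilon$ is arbitrary, the right-hand side of (6) is at most $\pi_0+(1+o(1))\delta_m$. So
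$$\mathbb P_\theta\big(\hat\pi_0^{\rm RMS}\le\pi_0+(1+o(1))\delta_m\big)\ge1-1/m.\tag{8}$$

**Step 2: a nearby parameter with more nulls.** Let $b(\mu)=(1-\varepsilon)q(0)B(A\mu)^2$. By continuity of $q$ at $0$, there is $\mu_0>0$ such that $b\le q$ on $[-\mu_0,\mu_0]$ for every $A>0$. Outside this interval, $b(\mu)=O(|A\mu|^{-2k})$, while $q(\mu)\ge c'|\mu|^{-2k}$ for some $c'>0$. We can therefore fix $A$ so large that $b\le q$ everywhere. The function $\mathcal Fb$ is smooth and supported in $[-2A,2A]$.

Put $\omega=(1+\varepsilon)\sqrt{2\log m}$ and $\tau=2\pi/\omega$, and take $m$ large enough that $\omega>4A$. We move the mass $\pi_1b$ onto a lattice through the origin:
$$G'=\pi_0\delta_0+\pi_1(q-b)\,d\mu+\pi_1\tau\sum_{j\in\mathbb Z}b(j\tau)\,\delta_{j\tau}.$$
By Poisson summation, $G'-G$ has Fourier transform $\pi_1\sum_{l\ne0}\mathcal Fb(\xi+l\omega)$. This function vanishes for $|\xi|<\omega-2A$, so in particular $G'$ is a probability measure. Its terms have disjoint supports, so its derivatives up to order $k$ are bounded uniformly in $m$. The measure $G'$ defines a parameter $\theta'$ of the Gaussian model with
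$$\pi_0'=\pi_0+\pi_1\tau b(0)=\pi_0+\frac{1-\varepsilon}{1+\varepsilon}\,\delta_m.$$

The difference $Z_i-Z_i'$ is $N(0,2)$ and independent of the average $(Z_i+Z_i')/2$ under both parameters. The $\chi^2$ divergence between the pair laws is therefore the one between the densities $f_\theta$ and $f_{\theta'}$ of the average. These are the convolutions of $G$ and $G'$ with $N(0,1/2)$. Hence $f_\theta(y)\ge c''(1+y^2)^{-k}$ for some $c''>0$, and
$$\mathcal F(f_{\theta'}-f_\theta)(\xi)=\pi_1e^{-\xi^2/4}\sum_{l\ne0}\mathcal Fb(\xi+l\omega).$$
Applying Plancherel's identity to the derivatives of order $0,\dots,k$ gives
$$\chi^2\le\frac1{c''}\int(1+y^2)^k(f_{\theta'}-f_\theta)^2\,dy=O\Big(\int_{\omega-2A}^\infty\xi^{2k}e^{-\xi^2/2}d\xi\Big)=O(m^{-1-\varepsilon}).$$
By Lemma C.3,
$$\mathrm{FDR}_\theta(\mathcal R_m)\le\alpha\pi_0/\pi_0'+O(m^{-\varepsilon/2}).\tag{9}$$
Since $\varepsilon$ is arbitrary, this proves (ii).

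**Step 3: the FDR of a plug-in procedure.** Let $\psi(x)=\mathbf 1\{x\le2\}/(x\vee\alpha)$. We claim that every estimator $\tilde\pi_0\ge0$ satisfies
$$\mathrm{FDR}_\theta(\mathrm{ABH}_\alpha(\tilde\pi_0))\ge\alpha\pi_0\,\mathbb E_\theta\psi(\tilde\pi_0)-O(m^{-1/4}).\tag{10}$$

The CDF $F$ of the $p$-values satisfies $F(t)/t\to\infty$ as $t\to0$, because the two-sided Gaussian likelihood ratio tends to infinity. Choose $t_0\in(0,1)$ with $F(t_0)\ge3t_0/\alpha$. Let $\hat F$ be the empirical CDF, and let $\hat F_0(t)=m^{-1}\sum_{i\in\mathcal H_0}\mathbf 1\{p_i\le t\}$.

Apply the DKW inequality [18] to the $p_i$, and to the variables that equal $p_i$ for nulls and $2$ otherwise. With probability at least $1-4e^{-2\sqrt m}$,
$$|\hat F(t)-F(t)|\le m^{-1/4}\quad\text{and}\quad|\hat F_0(t)-\pi_0t|\le m^{-1/4}\qquad\text{for all }t\in[0,1].$$
On this event, for $m$ large, $\hat F(t_0)\ge2t_0/\alpha$. If $\tilde\pi_0\in[\alpha,2]$, the threshold $\hat t=\alpha\hat k/(m\tilde\pi_0)$ then lies in $[t_0,1]$. The false discovery proportion equals
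$$\frac{\alpha\,\hat F_0(\hat t)}{\tilde\pi_0\,\hat t}\ge\frac{\alpha\pi_0}{\tilde\pi_0}-\frac{m^{-1/4}}{t_0}.$$
If $\tilde\pi_0<\alpha$, everything is rejected and the proportion is at least $\pi_0-m^{-1/4}$. This proves (10).

**Step 4: conclusion.** Suppose that $\alpha\le\pi_0/2$. Then $\psi(x)\ge2/\pi_0'-x/(\pi_0')^2$ for all $x\ge0$. On $[\alpha,2]$ this is the convexity of $1/x$. For $x<\alpha$ it follows from $1/\alpha\ge2/\pi_0'$, and for $x>2$ the right-hand side is negative. Combining this with (9) and (10) gives $\mathbb E_\theta\tilde\pi_0\ge\pi_0'-O(m^{-\varepsilon/2})$, which proves (iii).

For (i), inequality (8) and the bound $\hat\pi_0^{\rm RMS}\le C\le6$ give the upper bound on the mean. Inequalities (8) and (10) give the lower bound on the FDR. By Theorem 3.1, RMS controls the FDR at every level. The matching bounds therefore follow from (ii), and from (iii) applied at level $\pi_0/2$. ∎

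## C Auxiliary results

**Lemma C.1** ([11, Lemma C.1], after [17, Lemma D.6]). *Let $\mathbf p,\mathbf p'$ be $p$-value families with $p_j'\le p_j$ for all $j$, and $p_j'=p_j$ whenever $p_j>p_i$. If BH at level $\gamma$ applied to $\mathbf p$ rejects $i$, then it makes the same number of rejections on $\mathbf p$ and on $\mathbf p'$.*

**Lemma C.2.** *Let $D=\|\hat S-S\|+2\|\hat u-u\|$. In the settings of Sections 2.1 and 4.1,*
$$\|\hat S-S\|+\|\hat S_0-S_0\|\le D\qquad\text{and}\qquad\mathbb P(D>r)\le1/m.$$

*Proof.* The first claim follows from $\|u\|,\|\hat u\|\le1$. At each point, $\hat S$ and $\hat u$ are averages of independent $[0,1]$-valued variables, one per unit. Each has variance at most $1/4$, so
$$\mathbb ED\le\frac1{2\sqrt m}+\frac1{\sqrt n}\le\frac1{\sqrt{2N}}.$$
Changing one test unit moves $D$ by at most $1/m$, and changing one calibration unit moves it by at most $2/n$. The squares of these bounds sum to $1/N$ over all units. The bounded differences inequality [19] gives $\mathbb P(D>\mathbb ED+x)\le e^{-2Nx^2}$. Take $x=\sqrt{(\log m)/(2N)}$, and note that $(1+\sqrt{\log m})/\sqrt{2N}\le r$. ∎

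**Lemma C.3.** *Let $\theta,\theta'$ have pair laws $M$ and $M'\ll M$, and let $\chi^2=\int(dM'/dM-1)^2dM$. Every pair-based procedure $\mathcal R$ satisfies*
$$\mathrm{FDR}_\theta(\mathcal R)\le\frac{\pi_0}{\pi_0'}\,\mathrm{FDR}_{\theta'}(\mathcal R)+2\sqrt{m\chi^2}.$$

*Proof.* We may assume $m\chi^2\le1$. Let $A_i=\mathbf 1\{i\in\mathcal R\}/(|\mathcal R|\vee1)$, so that $\sum_iA_i\le1$. Let $\ell_i$ and $L_i$ be the values at the $i$th pair of $d(P_0\otimes P_0)/dM$ and $dM'/dM$. Note that $\ell_i\le1/\pi_0$.

The calibration pairs and the auxiliary randomness have the same law under both parameters. Conditioning on $i\in\mathcal H_0$ gives
$$\mathrm{FDR}_\theta=\pi_0\sum_i\mathbb E_\theta[A_i\ell_i],\qquad\mathrm{FDR}_{\theta'}=\pi_0'\sum_i\mathbb E_\theta\Big[A_i\ell_i\prod_{j\ne i}L_j\Big].$$
Put $\Lambda=\prod_jL_j$ and $\zeta=\max_j|L_j-1|$. Since $\prod_{j\ne i}L_j\ge\Lambda/(1+\zeta)$,
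$$\mathrm{FDR}_\theta-\frac{\pi_0}{\pi_0'}\mathrm{FDR}_{\theta'}\le\mathbb E_\theta\Big(1-\frac\Lambda{1+\zeta}\Big)_+\le\mathbb E_\theta\zeta+\mathbb E_\theta(1-\Lambda)_+.$$
We have $\mathbb E_\theta\zeta^2\le m\chi^2$. Moreover,
$$\mathbb E_\theta(1-\Lambda)_+=\tfrac12\mathbb E_\theta|\Lambda-1|\le\tfrac12\sqrt{(1+\chi^2)^m-1}\le\sqrt{m\chi^2},$$
which completes the proof. ∎
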